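# On Causal Imitability under Sensor Shift and Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation when the expert, the device that recorded it, and the learner observe different variables, the reward is hidden, and the environment has changed since the recording. Previous complete graphical criteria require an unchanged environment and a recording that contains everything the learner sees. We remove both requirements. For any causal diagram and any number of decisions, we give a necessary and sufficient criterion for imitation by a learner with perfect recall that can interact without observing reward. The criterion can be checked in polynomial time. When it holds, one procedure always succeeds: reweight whole expert trajectories, impute missing variables, and match a marginal distribution. When it fails, every learner can be forced to earn almost nothing while the expert earns the maximum. We extend the criterion to several logs with nested sets of variables. For logs that are not nested, we exhibit an identifiable causal effect that no formula built from sums, products and ratios computes.

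## 1 Introduction

Demonstrations are seldom recorded through the learner's own sensors. A driver looks through the windshield, a drone films the car, and the learner will drive with a lidar, perhaps in another city. Etesami and Geiger (2020) called this mismatch *sensor shift* and asked when imitation remains possible. They analyzed a single decision in specific causal models.

For general causal diagrams, Zhang et al. (2020) characterized imitability for one decision, and Kumor et al. (2021) did so for sequences of decisions. Both assume that the learner's inputs appear in the log and that the environment does not change. Imitation is then possible exactly when a suitable behavior cloning policy works. To our knowledge, no complete criterion was known once either assumption is dropped. Cloning cannot be the whole answer, since a policy cannot be fitted to inputs that were never recorded.

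Our starting point is an idea of Tennenholtz et al. (2021), developed for contextual MDPs. A learner that can interact need not recover the missing variables. It can search for any policy that reproduces a marginal distribution of the expert, and it can compensate for a hidden shift by reweighting complete trajectories. We show that these two operations, joined by an imputation step, are complete for causal imitation: they succeed on every diagram on which any method does.

The paper makes three contributions. (1) We characterize imitability under arbitrary sensor shift and covariate shift, and show that every diagram is either exactly imitable or catastrophic (Theorem 4). (2) We characterize which distributions the log and the online data identify (Theorem 3), give a finite-sample bound, and reduce the choice of what to record to a minimum cut. (3) We extend the criterion to nested logs (Theorem 5), and show that beyond this case marginal matching identifies effects that the usual do-calculus formulas miss (Proposition 2). All proofs are in the Appendix.

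## 2 Preliminaries

**Causal Diagram.** Let $G$ be a directed acyclic graph on $V=\{v_1,\dots,v_n\}$, numbered in topological order, and let $V_m=\{v_1,\dots,v_m\}$. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{fam}(v)=\{v\}\cup\mathrm{pa}(v)$. The set $\mathrm{An}(T)$ consists of $T$ and its ancestors. Hidden confounders are ordinary vertices. The last variable is the reward $Y\in[0,1]$, and some of the others are *actions*.

A *model* gives each variable a finite domain and a mechanism $P_v(v\mid \mathrm{pa}(v))$. The mechanisms of the actions form the expert's policy. Thus $P^*=\prod_v P_v$ describes the expert acting in the learner's environment.

**Online Environment.** For each action $X$, the learner sees a set $Z_X$ of earlier variables, which may be unrelated to $\mathrm{pa}(X)$. We assume perfect recall: if the action $X'$ precedes $X$, then $Z_{X'}\cup\{X'\}\subseteq Z_X$. A policy $\pi$ replaces the mechanism of each action by a kernel $\pi_X(x\mid z_X)$, giving a law $P^\pi$.

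After an episode the learner sees a set $O$, which contains all actions and inputs but not $Y$. Let $P^u$ be the law under uniformly random actions, and let $U$ be the number of action sequences. Then

$$P^\pi(o)=U\,P^u(o)\prod_X\pi_X(x\mid z_X),\qquad P^*\le U\,P^u. \tag{1}$$

**Expert Data.** The expert was recorded in an environment where the mechanisms of a set $S$ may have been different. The set $S$ contains neither actions nor $Y$, and it may contain hidden variables. We write $P^e$ for the resulting law and assume overlap: $P^*\ll P^e$. The log records a set $W\not\ni Y$, which may omit inputs and actions and need not lie in $O$. We put

$$K=W\cap O.$$

A *diagram* consists of $G$, the actions, and the sets $Z_X,O,W,S$. From now on a model also includes the mechanisms used in the log. A *learner* knows the diagram and the domains. It receives $P^e(W)$ and all the laws $P^\pi(O)$, and returns a policy.

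**Definition 1 (Imitability).** A diagram is *imitable* if some learner returns, in every model, a policy with $P^\pi(Y)=P^*(Y)$. It is *catastrophic* if, for every $\delta>0$ and every possibly randomized learner, there is a model in which $P^*(Y=1)=1$ and the learner's expected reward is at most $\delta$.

In statements about the reward we assume $V=\mathrm{An}(Y)$. This loses nothing, since a learner can ignore the other variables and a counterexample can make them constant.

**Definition 2 (Blocks).** For $J\subseteq V$, delete every edge whose tail lies in $J$. The connected components that remain, ignoring directions, are the *$J$-blocks*.

Blocks are the confounded components of Tian and Pearl (2002), with their hidden variables included.

## 3 Imitation with a Known Model

We first ask whether a good policy exists at all. We then show that a single marginal distribution is enough to recognize one.

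### 3.1 Existence of an Imitating Policy

It is useful to treat a general target $T\subseteq V$. In statements about a general target, the domain of $Y$ is unrestricted.

**Definition 3.** The set $T$ is *matchable* if every model has a policy with $P^\pi(T)=P^*(T)$. It is *hard* if, for every $\delta>0$, there are a model and a test $\phi(T)\in\{0,1\}$ that the expert passes with probability $1$ and every policy passes with probability at most $\delta$.

Algorithm 1 moves backward in time and maintains the variables whose joint law must be reproduced.

> **Algorithm 1: Backward Test**
>
> **input:** a target $T$.
>
> **for** $m=n,\dots,1$, skipping $m$ if $v_m\notin T$:
>
> 1. If $v_m$ is not an action, set $T\leftarrow (T\setminus\{v_m\})\cup\mathrm{pa}(v_m)$.
> 2. If $v_m$ is an action $X$:
>    - While some $c\in\mathrm{An}(T)$ has a family that meets $T\setminus(Z_X\cup\{X\})$ and is not contained in $T$, set $T\leftarrow T\cup\mathrm{fam}(c)$.
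>    - If $\mathrm{pa}(X)\cap T\not\subseteq Z_X$, **reject**. Otherwise set $T\leftarrow T\setminus\{X\}$.
>
> **accept**.

**Theorem 1 [Existence].** *If Algorithm 1 accepts $T$, then $T$ is matchable. If it rejects, then $T$ is hard.*

The difficulty in the second statement is that information may have to reach the test through the learner's own actions, where it can be read or altered. The proof encrypts and authenticates that information.

### 3.2 The Ambiguity Set

Let $D_Y$ be the $O$-block containing $Y$, and let

$$B=O\cap\big(D_Y\cup\mathrm{pa}(D_Y)\big).$$

Adapting the terminology of Tennenholtz et al. (2021), define the *ambiguity set*

$$\Upsilon=\{\pi: P^\pi(B)=P^*(B)\}.$$

**Theorem 2 [Sufficiency of $\Upsilon$].** *If Algorithm 1 accepts $\{Y\}$, then $\Upsilon$ is nonempty and every $\pi\in\Upsilon$ satisfies $P^\pi(Y)=P^*(Y)$.*

The learner can compute $P^\pi(B)$ from (1). It therefore needs only $P^*(B)$, even when the expert's policy cannot be identified.

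## 4 Imitation from a Partial and Shifted Log

### 4.1 Correcting the Log

Let $A$ be the union of the $K$-blocks that contain an action. For a recorded trajectory $k$, let $k_{<v}$ denote its entries before $v$. Give the trajectory the weight

$$\omega(k)=\prod_{v\in K\setminus A}\frac{P^u(k_v\mid k_{<v})}{P^e(k_v\mid k_{<v})},$$

with $\omega(k)=0$ if $P^u(k)P^e(k)=0$. The weight involves only recorded variables, although the shift it corrects may act on hidden ones.

**Theorem 3 [Completeness of Trajectory Reweighting].** *Let $T\subseteq O$. If $A$ is disjoint from $S\cup(T\setminus K)$, then*

$$P^*(t)=\sum_k P^e(k)\,\omega(k)\,P^u(t\mid k). \tag{2}$$

*Conversely, suppose that $A$ meets $S\cup(T\setminus K)$ in the diagram restricted to $\mathrm{An}(T)$. Then two models give the learner identical data, while their laws $P^*(T)$ have disjoint supports.*

### 4.2 A Complete Criterion

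Algorithm 2 combines this correction with marginal matching. Undefined conditional distributions may be chosen arbitrarily.

> **Algorithm 2: Reweight, Impute and Match**
>
> 1. Play uniformly random actions to obtain $P^u(O)$.
> 2. **Reweight:** $\nu(k)=\prod_{v\in K\cap A}P^e(k_v\mid k_{<v})\prod_{v\in K\setminus A}P^u(k_v\mid k_{<v})$.
> 3. **Impute:** $\mu(b)=\sum_k\nu(k)\,P^u(b\mid k)$.
> 4. **Match:** return a policy minimizing $\|P^\pi(B)-\mu\|_1$, with $P^\pi$ computed from (1).

**Theorem 4 [Imitability].** *A diagram is imitable if and only if both of the following hold.*

- **(R)** *Algorithm 1 accepts $\{Y\}$.*
- **(I)** *No $K$-block contains both an action and a member of $S\cup\{Y\}$.*

*If both hold, Algorithm 2 imitates the expert. Otherwise the diagram is catastrophic.*

Both conditions can be checked with a polynomial number of graph searches. Condition (R) does not involve the log or the shift, and condition (I) does not involve the input sets $Z_X$. In particular, a recorded variable that is never seen online cannot make a diagram imitable.

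**Remark 1.** The criterion is unchanged if we ask only for the expert's expected reward, or for a fixed positive fraction of it. It is also unchanged if the expert is promised to be optimal in the online environment, because the expert earns $1$ in every counterexample.

**Remark 2.** Suppose that $W=O$ and $S=\emptyset$. The policy built in the proof of Theorem 1 can then be cloned from the log, so interaction adds nothing. If moreover each $Z_X$ consists of all observed predecessors of $X$, we are in the setting of Kumor et al. (2021), and (R) is equivalent to their sequential $\pi$-backdoor criterion.

Algorithm 2 is stable under estimation error, with no lower bound on the probabilities involved.

**Proposition 1 [Finite Samples].** *Assume (R), (I), and $P^*(k)\le\Gamma P^e(k)$ for all $k$. Run Algorithm 2 with estimated distributions $\hat P^e(K)$ and $\hat P^u(O)$, and let*

$$\epsilon=\max\big\{\Gamma\|\hat P^e(K)-P^e(K)\|_1,\; U\|\hat P^u(O)-P^u(O)\|_1\big\}.$$

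*The expected reward of the returned policy is within $(2|K|+3)\epsilon$ of the expert's.*

The criterion also tells us what to record.

**Corollary 1 [Cheapest Log].** *Assume (R), and give each variable of $O$ a nonnegative recording cost. A cheapest $W\subseteq O$ that makes the diagram imitable can be found by one minimum cut computation.*

## 5 Imitation from Several Logs

Suppose now that the same expert appears in $r$ logs. Log $j$ records $W_j\subseteq O$, has its own shifted set $S_j$, and satisfies overlap. Call a $W_j$-block *clean* if it is disjoint from $S_j\cup\{Y\}$. When sensors are added to a system over time, the sets $W_j$ are nested, and the criterion extends.

**Theorem 5 [Nested Logs].** *Assume $W_1\subseteq\dots\subseteq W_r\subseteq O$. The diagram is imitable if and only if (R) holds and every action lies in a clean block of at least one log. Otherwise it is catastrophic.*

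Without nesting, the problem behaves differently. Consider

$$C\to X_1\to X_2\to X_3\to Y,\qquad C\to Y,$$

with three actions and no shift. The learner sees $C$ before acting.

**Proposition 2 [Beyond Sums, Products and Ratios].** *In this diagram:*

1. *With the logs $\{C,X_2\}$ and $\{X_1,X_3\}$, every action lies in a clean block, but the diagram is catastrophic.*
2. *With the additional log $\{X_1,X_2\}$, the law $P^*(C,X_3)$ is identified in every model, and the diagram is imitable.*
3. *No expression built from the entries of these three logs and positive constants by sums, products and ratios equals $P^*(x_3\mid c)$ on all strictly positive binary models.*

Here $P^*(x_3\mid c)$ is the causal effect of $C$ on $X_3$. Derivations that combine the rules of do-calculus with marginalization, conditioning and the product rule yield only expressions of the kind in part 3. That calculus is therefore incomplete for identification from several partially observed datasets, already on a chain of four variables. Part 2 succeeds by choosing an arbitrary kernel that matches a marginal.

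## 6 Examples

**A Hidden Shift That Can Be Corrected.** Consider the edges

$$L\to M\to X\to N\to Y,\qquad L\to Y,\qquad C\to X,\qquad C\to N.$$

The confounder $L$ is hidden and shifted. The only action is $X$, with $Z_X=\{M,C\}$. Let $O=\{M,C,X,N\}$ and $W=\{M,X,N\}$. The $K$-blocks are $\{L,M,Y\}$ and $\{C,X,N\}$, so (I) holds. Condition (R) holds because the learner sees the expert's inputs. Algorithm 2 corrects the law of $M$ and matches the law of $(M,N)$.

No method that uses only the log can succeed here. Let $C$ be a fair bit, $N=X\oplus C\oplus\theta$, and $Y=N$, and let the expert always produce $N=1$. The log is the same for both values of $\theta$, and the two rewards of any fixed policy sum to $1$.

**Contextual MDPs.** Let an unrecorded context affect the expert's actions and the transitions, and let the learner see it online. States and actions are recorded, so the context and its children form a block. The diagram is imitable exactly when the context is unshifted and is not a parent of the reward.

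Theorem 3 of Tennenholtz et al. (2021) asserts that, for an optimal expert and a context-free reward, matching the uncorrected marginal is safe even under shift. We rely only on the idea behind its unshifted case, since the shifted case needs a further hypothesis. To see this, take two absorbing states, one good and one bad. In context 1, action 1 leads to the good state and action 2 to the bad one. Context 2 always leads to the good state, and context 3 always leads to the bad one. An optimal expert plays $(1,1,2)$ under context probabilities $(\frac14,\frac14,\frac12)$. Under online probabilities $(\frac12,\frac12,0)$, the policy $(2,1,2)$ has the same state-action marginal and half the optimal value.

## 7 Related Work

**Graphical Criteria for Imitation.** The closest results are those of Zhang et al. (2020) and Kumor et al. (2021). Theorem 1 recasts the latter for arbitrary targets and for inputs revealed with a delay. The set $B$ plays the role of an imitation surrogate in the sense of Zhang et al. Ruan et al. (2023) use prior knowledge about the reward, Jamshidi et al. (2023) add context-specific independences, and Tagor et al. (2026) develop scalable algorithms. Theorem 4 characterizes the case in which the log omits the learner's inputs or comes from another environment.

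**Imitation in Specific Confounded Models.** Etesami and Geiger (2020) formulated sensor shift. Swamy et al. (2022) and Shao et al. (2025) use instrumental variables under assumptions on the noise. Online marginal matching goes back at least to Ho and Ermon (2016). We take its use with missing inputs, the ambiguity set, and trajectory reweighting from Tennenholtz et al. (2021). They optimize the weights against the current policy using a reward. Our weights are determined by the diagram and the data, and need no reward.

**Transportability and Data Fusion.** Lemma 2 is the factorization of Tian and Pearl (2002), and Lemma 3 follows the tradition of parity counterexamples (Shpitser and Pearl, 2006). Complete transportability results are known when the datasets measure the same variables (Correa and Bareinboim, 2020). For partially observed datasets, Lee and Bareinboim (2020) and Tikka et al. (2021) give sound procedures whose outputs are sums, products and ratios. We know of no earlier example like Proposition 2. Identification by matrix inversion is familiar under rank conditions (Kuroki and Pearl, 2014), whereas our example needs none.

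**Information Passed through Decisions.** Constructions that force later decisions to carry information appear in Kumor et al. (2021) and van Merwijk et al. (2022). Ours uses a one-time pad and one-time authentication in the style of Wegman and Carter (1981).

## 8 Conclusion

For a learner with perfect recall and online access, two graphical conditions decide imitability under sensor shift and covariate shift. Whenever they hold, reweighting, imputation and marginal matching suffice. The criterion is efficient to check, but Algorithm 2 works with probability tables that can be exponential in the number of variables. Complete criteria for learners with limited memory, and for logs that are not nested, remain open.

## Appendix: Missing Proofs

Throughout, $q$ is a large prime. To *relay* a value along a directed path, we give every later vertex of the path an extra coordinate that copies the value from its predecessor. At an action, the expert copies the value, while the learner may write anything in that coordinate.

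### A.1 Proofs for Section 3

For $T\subseteq V_m$, call $(m,T)$ matchable or hard if $T$ has that property in the diagram restricted to $V_m$. A variable of $V_m$ is *concealed* if it is neither an action nor an input of an action in $V_m$. It suffices to check hardness against deterministic policies, since every policy is a mixture of them.

**Lemma 1.** *Let $u\in T$ be concealed, and let $c\in\mathrm{An}(T)$ satisfy $u\in\mathrm{fam}(c)$.*

*(a) If $c$ is an action, then $(m,T)$ is hard.*

*(b) If $(m,T\cup\mathrm{fam}(c))$ is hard, then so is $(m,T)$.*

*Proof.* Fix a directed path, possibly of length zero, from $c$ to some $t\in T$.

(a) Let $u$ be uniform on $\mathbb F_q$. The expert copies it at $c$, and the value is relayed to $t$. All other variables are constant. The test checks that the values at $u$ and $t$ agree, so the expert passes. Under a policy no other variable depends on $u$, so the policy passes with probability $1/q$.

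(b) By (a) we may assume that $c$ is not an action. Take a model and a test $\phi$ on $T\cup\mathrm{fam}(c)$ witnessing hardness at level $\delta$. Call its coordinates *old*, and encode the old value of $\mathrm{fam}(c)$ as $y\in\mathbb F_q$. Add to $u$ an independent uniform key $(p,a,b)\in\mathbb F_q^3$. Add to $c$ the pair

$$e=y+p,\qquad \tau=ae+b,$$

and relay it to $t$. Let $(e',\tau')$ be the pair found at $t$. The new test checks that $\tau'=ae'+b$, decodes $e'-p$ as a value of $\mathrm{fam}(c)$, and applies $\phi$. It rejects if decoding fails. This test depends only on $T$, and the expert passes it.

Fix a deterministic policy. No action sees the key, and no mechanism other than that of $c$ uses it. The key is thus independent of $y$ and of all other coordinates generated before the pair. For each $y$, the map $(p,a,b)\mapsto(e,\tau,a)$ is a bijection. We may therefore generate the episode as follows: draw $(e,\tau,a)$ uniformly in advance, run the episode using $(e,\tau)$, and finally set $p=e-y$ and $b=\tau-ae$.

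In this description $(e,\tau,e',\tau')$ is independent of $a$. The first check reads $\tau'-\tau=a(e'-e)$. The probability that it succeeds with $e'\ne e$ is at most $1/q$.

Now condition on $(e,\tau)$. Every relayed coordinate seen by an action $X$ is a copy of $(e,\tau)$ or of a coordinate of an earlier action. By induction and perfect recall, $X$ is a function of the old coordinates of $Z_X$. The old coordinates therefore evolve under a policy of the old model, and their true values pass $\phi$ with probability at most $\delta$. When $e'=e$, the new test applies $\phi$ to these true values. The policy hence passes with probability at most $\delta+1/q$. ∎

**Proof of Theorem 1.** We prove the claim for the algorithm started at step $m$ with target $T\subseteq V_m$, by induction on $m$. The case $m=0$ is trivial. If $v_m\notin T$, a matching policy extends arbitrarily, and a hard model extends by making $v_m$ constant.

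Suppose that $v_m\in T$ is not an action, and let $T'=(T\setminus\{v_m\})\cup\mathrm{pa}(v_m)$. The law of $T$ is obtained from that of $T'$ by the same kernel under the expert and under any policy. So if $(m-1,T')$ is matchable, then $(m,T)$ is matchable. If $(m-1,T')$ is hard, let $v_m$ store its parents. No action in $V_m$ sees $v_m$, so the same test shows that $(m,T)$ is hard.

Suppose that $v_m=X\in T$ is an action, and let $\bar T$ be the set produced by the while loop. By perfect recall, every variable in $V_m\setminus(Z_X\cup\{X\})$ is concealed. Lemma 1(b), applied to each iteration, shows that hardness of $(m,\bar T)$ implies hardness of $(m,T)$.

If the algorithm rejects at this step, then $X$ has a concealed parent in $\bar T$, and $(m,\bar T)$ is hard by Lemma 1(a). If it rejects later, then $(m-1,\bar T\setminus\{X\})$ is hard by induction, and again $(m,\bar T)$ is hard.

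Finally, suppose that the algorithm accepts. Write $R=\bar T\cap Z_X$ and $H=\bar T\setminus(Z_X\cup\{X\})$. The law of $\mathrm{An}(\bar T)$ under $P^*$ is the product of its mechanisms. Every family in this product that meets $H$ is contained in $\bar T$. No such family contains $X$, because $X$ has no child in $V_m$ and no parent in $H$. Summing out the variables outside $\bar T$ gives

$$P^*(h,r,x)=\alpha(h,r)\,\beta(r,x)$$

for some functions $\alpha,\beta$. Hence $X$ is independent of $H$ given $R$. By induction, some policy for the earlier actions matches the law of $H\cup R$. Extending it by $\pi_X(x\mid z_X)=P^*(x\mid r)$ matches the law of $\bar T\supseteq T$. ∎

We next record the factorization over blocks.

**Lemma 2.** *Let $P$ be a product of mechanisms on $G$, and let $D$ be a union of $J$-blocks. For a value $j$ of $J$, put $Q_D(j)=\sum\prod_{v\in D}P_v$, where the sum is over the values of $D\setminus J$.*

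*(a) For $v\in D\cap J$, the conditional $P(j_v\mid j_{<v})$ depends only on the mechanisms in $D$, wherever it is defined.*

*(b) We have $P(j)=Q_D(j)\,Q_{V\setminus D}(j)$. If $P(j)>0$, then $Q_D(j)=\prod_{v\in D\cap J}P(j_v\mid j_{<v})$.*

*(c) If $P(j)>0$, the law of $D\setminus J$ given $j$ is $\prod_{v\in D}P_v/Q_D(j)$.*

*Proof.* A variable outside $J$ occurs only in mechanisms of its own block. The sum defining $P(j)$ therefore factorizes, which gives the first identity of (b) and also (c).

The same argument on $V_m$ shows that the law of $J\cap V_m$ is $Q^m_DQ^m_{V\setminus D}$, where the superscript restricts to $V_m$. Passing from $m-1$ to $m$ changes only the factor containing the mechanism of $v_m$. If $v_m\notin J$, that mechanism sums to one and nothing changes. If $v_m\in D\cap J$, its conditional equals $Q_D^m/Q_D^{m-1}$. This proves (a), and multiplying these ratios completes (b). ∎

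**Proof of Theorem 2.** Starting from $\{Y\}$, we add the families of the members of $D_Y$ one at a time. We add $\mathrm{fam}(Y)$ first. After that, we add $\mathrm{fam}(c')$ when $c'$ is joined to an already treated vertex $c$ by an edge whose tail $u$ lies outside $O$. Such a $u$ is concealed and belongs to $\mathrm{fam}(c)\cap\mathrm{fam}(c')$. Every addition is therefore covered by Lemma 1.

By Theorem 1, $\{Y\}$ is matchable and so is not hard. By Lemma 1(b), none of the successive sets is hard. By Lemma 1(a), $D_Y$ contains no action. Theorem 1 now shows that the last set, $D_Y\cup\mathrm{pa}(D_Y)$, is matchable. It contains $B$, so $\Upsilon\neq\emptyset$.

Replace the parents of each action $X$ by $Z_X\subseteq O$. Since $D_Y$ contains no action, it remains an $O$-block with the same mechanisms. By Lemma 2(c), the law of $Y$ given $O$ is a single kernel, shared by $P^*$ and every $P^\pi$, and it depends only on $B$. Matching $B$ therefore matches $Y$. ∎

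### A.2 Proofs for Section 4

**Lemma 3.** *Let $T\subseteq O$ or $T=\{Y\}$, and assume $V=\mathrm{An}(T)$. Suppose that a $K$-block contains an action $X$ and a vertex $t\in S\cup(T\setminus W)$. Then there are models $M_\sigma$, $\sigma\in\mathbb F_q$, on common domains, and a function $g$, such that:*

1. *$P^e(W)$ does not depend on $\sigma$;*
2. *for every policy, $P^\pi(O\cup T)$ does not depend on $\sigma$;*
3. *$g(T)=\sigma$ almost surely under $P^*$ in $M_\sigma$.*

*Proof.* Choose a simple path $X=u_0,\dots,u_\ell=t$, ignoring directions, in which every edge has its tail outside $K$. We use labels $z_0,\dots,z_{\ell+1}\in\mathbb F_q$, and vertex $u_i$ handles $z_i$ and $z_{i+1}$. For $1\le i\le\ell$, the label $z_i$ belongs to the edge between $u_{i-1}$ and $u_i$. The tail of that edge *sends* the label and the head *receives* it.

At the two ends we use the following conventions.

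- The vertex $X$ receives the constant $z_0=\sigma$, which is built into its mechanism.
- If $t\in T\setminus W$, it sends $z_{\ell+1}$, with no recipient.
- Otherwise $t\in S$, and it receives $z_{\ell+1}$ from its own noise. This label is $0$ online and uniform in the log, so overlap holds.

A vertex that sends both of its labels draws one uniform value and uses it for both. A vertex that sends one label copies the label it receives. These *senders* store the label they send, and all of them lie outside $K$. A vertex $u_i$ that receives both labels is a *collider* and stores $c_i=z_i-z_{i+1}$. Each $c_i$ is relayed along a directed path to a member of $T$. Everything else is constant.

Let $g$ be the sum of the delivered collider values, plus the label stored at $t$ if $t\in T\setminus W$. Under $P^*$ the sum telescopes to $\sigma$, which gives property 3. The symbol $\sigma$ occurs only in the mechanism of $X$, which every policy replaces. This gives property 2.

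Now consider the log. The colliders cut the sequence of labels into stretches on which the label is constant. The first stretch has value $\sigma$. Every later stretch takes its value from its own independent uniform draw. Thus the law of $(z_i-\sigma)_i$ does not depend on $\sigma$. The collider values are functions of this vector, and they are independent and uniform.

To obtain property 1, let every sender in $W$ store its label minus $\sigma$, and let its recipients add $\sigma$ back. All of $W$ is now a fixed function of $(z_i-\sigma)_i$. The altered senders lie in $W\setminus K=W\setminus O$, so they are not actions, inputs or members of $T$. We have only renamed their values, which preserves properties 2 and 3. ∎

**Proof of Theorem 3.** Suppose that $A$ is disjoint from $S\cup(T\setminus K)$. Then $P^*$ shares its mechanisms in $A$ with $P^e$, and its other mechanisms with $P^u$. If $P^e(k)P^u(k)>0$, Lemma 2(b) gives $P^*(k)=P^e(k)\omega(k)$. Otherwise both sides vanish, by overlap and (1). Since $T\setminus K\subseteq V\setminus A$, Lemma 2(c) gives $P^*(t\mid k)=P^u(t\mid k)$ whenever $P^*(k)>0$. This proves (2).

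For the converse, note that $T\setminus K=T\setminus W$. Apply Lemma 3 on $\mathrm{An}(T)$ with two values of $\sigma$, and make the remaining variables constant. ∎

**Proof of Theorem 4.** Assume (R) and (I). Since $K\subseteq O$, the set $D_Y$ lies in the $K$-block of $Y$. So does every parent of $D_Y$ outside $K$. Hence $A$ is disjoint from $S\cup(B\setminus K)$.

By Lemma 2(a), the kernels in step 2 of Algorithm 2 agree with those of $P^*$ on every history of positive $P^*$-probability. Thus $\nu=P^*(K)$, and Lemma 2(c) gives $\mu=P^*(B)$. By Theorem 2, the minimum in step 4 is zero and every minimizer imitates the expert.

If (R) fails, then $\{Y\}$ is hard. Replacing $Y$ by the outcome of the test, and using no shift, shows that the diagram is catastrophic.

If (I) fails, apply Lemma 3 with $T=\{Y\}$, and replace $Y$ in $M_\sigma$ by $\mathbf 1\{g(Y)=\sigma\}$. The expert earns $1$ in each model, and the learner receives the same data in all of them. By property 2, the expected rewards of any fixed policy in the $q$ models sum to $1$. Every learner therefore earns at most $1/q$ in one of them. ∎

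**Proof of Proposition 1.** For distributions $p,\hat p$ on pairs, the triangle inequality gives

$$\sum_a p(a)\,\|p(\cdot\mid a)-\hat p(\cdot\mid a)\|_1\le 2\|p-\hat p\|_1 .$$

The distribution $\mu$ is obtained by composing $|K|+1$ kernels. Replace them by their estimates one at a time, starting with the last. Each replacement costs at most the $\ell_1$ error of that kernel, averaged under $P^*$. On $K$ we have $P^*\le\Gamma P^e$ and $P^*\le UP^u$, so each costs at most $2\epsilon$. Hence $\|\hat\mu-\mu\|_1\le2(|K|+1)\epsilon$.

By (1), the estimate of $P^\pi(B)$ has $\ell_1$ error at most $\epsilon$ for every $\pi$. The objective in step 4 is thus uniformly accurate to $(2|K|+3)\epsilon$. Its true minimum is zero, so the returned policy has true objective at most $2(2|K|+3)\epsilon$. By the proof of Theorem 2, the expected reward is the mean of a fixed $[0,1]$-valued function of $B$. The reward gap is at most half of this $\ell_1$ distance. ∎

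**Proof of Corollary 1.** Form a bipartite graph with one node for each variable and one for each mechanism. Join variable $v$ to the mechanism of $c$ when $v\in\mathrm{fam}(c)$. Two vertices share a $W$-block exactly when their mechanisms remain connected after the variable nodes of $W$ are deleted. Condition (I) therefore says that $W$ separates the mechanisms of the actions from those of $S\cup\{Y\}$. Give the variable nodes of $O$ their costs and all other nodes infinite cost, and compute a minimum vertex cut. If its cost is infinite, no choice of $W$ works. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.** Assume the two conditions. By Theorem 2 it suffices to identify $P^*(B)$.

The sets $W_j$ are nested, so any two blocks of the logs are nested or disjoint. The maximal clean blocks $D_1,\dots,D_s$ are therefore disjoint, and they cover the actions. Say that $D_i$ is clean in log $j(i)$. Each $D_i$ is a union of $O$-blocks. Partition $V$ into the $D_i$ and the remaining $O$-blocks, none of which contains an action. Put

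$$H=(V\setminus O)\cup\bigcup_i\big(D_i\setminus W_{j(i)}\big).$$

Each variable in $H$ occurs only in mechanisms of its own part. Hence $P^*(V\setminus H)$ is the product of the factors $Q_D$ of the parts.

Fix a value of $V\setminus H$. The factor of $D_i$ is the same online and in log $j(i)$. Lemma 2(b) computes it from any record of positive probability that agrees with the fixed value on the arguments of that factor. If there is no such record, the fixed value has $P^*$-probability zero by overlap. The other factors are computed in the same way from $P^u(O)$. Thus $P^*(V\setminus H)$ is identified.

Finally, $B$ is disjoint from $H$. Otherwise some $b\in B$ lies in a set $D_i\setminus W_{j(i)}$. Then $b$ and its children lie in $D_i$, so $D_i$ meets $D_Y$ and contains $Y$. This contradicts cleanness.

Conversely, a failure of (R) is catastrophic as before. Suppose that an action $X$ lies in no clean block. For each $j$, build the path construction of Lemma 3 for log $j$ and $T=\{Y\}$, on separate coordinates and with independent noise. No renaming is needed, since $W_j\subseteq O$. In every episode, the mechanism of $X$ draws uniform shares $\sigma_1,\dots,\sigma_r$ subject to $\sum_j\sigma_j=\sigma$, and uses $\sigma_j$ as the first label of construction $j$. Log $j$ applies only the shift prescribed by construction $j$, if any.

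From construction $j$, log $j$ sees only collider values, and these are uniform whatever the shares are. The other constructions depend only on the other $r-1$ shares, which are jointly uniform. So the law of each log is independent of $\sigma$. The online laws are also independent of $\sigma$, because policies replace the mechanism of $X$. Let $g_j$ be the function attached to construction $j$, and take the reward $\mathbf 1\{\sum_jg_j=\sigma\}$. The expert earns $1$, and the rewards of any fixed policy sum to $1$ over $\sigma$. The diagram is catastrophic. ∎

**Proof of Proposition 2.** (1) The two logs have the clean blocks $\{X_1,X_2\}$ and $\{X_2,X_3\}$. Let $C$ be uniform on $\mathbb F_q$, and set

$$X_1=C+\sigma,\qquad X_2=X_1-\sigma,\qquad X_3=X_2+\sigma,\qquad Y=\mathbf 1\{X_3-C=\sigma\}.$$

Each log shows two equal uniform variables, and the online laws do not involve $\sigma$. The expert earns $1$, and the rewards of any fixed policy sum to $1$ over $\sigma$.

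(2) Discard values of probability zero, which the logs reveal. Let $M_1,M_2,M_3$ be the row-stochastic matrices of the three expert mechanisms. The logs give $P^*(C)$ and the matrices $M_1M_2$, $M_2$ and $M_2M_3$. Choose any stochastic matrix $M'$ with $M'M_2=M_1M_2$. One exists, namely $M_1$. Then

$$M'(M_2M_3)=M_1M_2M_3=P^*(X_3\mid C),$$

and the left side is computable. Drawing $X_3$ from this kernel reproduces the law of the parents of $Y$.

(3) Let $\mathcal L$ be the affine space of triples of $2\times2$ tables that each sum to one and agree on their shared marginals. For a positive triple, let $E,F,H$ be the conditional matrices of $X_2$ given $C$, of $X_2$ given $X_1$, and of $X_3$ given $X_1$.

Suppose that $F$ is invertible and that $EF^{-1}$ and $F^{-1}H$ are positive. Their rows sum to one, and the triple is generated by the model with

$$M_1=EF^{-1},\qquad M_2=F,\qquad M_3=F^{-1}H.$$

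Indeed, agreement on $X_2$ gives $P(C)E=P(X_1)F$, and hence $P(C)M_1=P(X_1)$. In this model $P^*(X_3\mid C)=EF^{-1}H$.

Such triples form an open subset of $\mathcal L$. To see that it is nonempty, take uniform $\pm1$ marginals, and let the pairs $(C,X_2)$, $(X_1,X_2)$, $(X_1,X_3)$ have correlations $\frac14,\frac12,\frac14$.

An expression of the stated kind is a rational function on $\mathcal L$ that is finite and positive at every positive triple. If it were correct on this open set, it would coincide as a rational function with the corresponding entry of $EF^{-1}H$. With uniform marginals and correlations $a,b,c$, those entries are $\frac12(1\pm ac/b)$. Take $a=\frac12$, $b=\frac18$ and $c=\pm\frac12$. Both triples are positive, and for one choice of sign the entry in question equals $-\frac12$. This is a contradiction. ∎
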